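# On Artificial Noise in MIMO Wiretap Channels with Multiple Eavesdroppers: Convex Reformulation and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Artificial noise (AN) is the standard defense of a multi-antenna transmitter against several eavesdroppers. When the legitimate receiver has $N_r\ge2$ antennas, however, existing designs guarantee only stationary points. This paper determines the complexity of the globally optimal design under linear transmit covariance constraints. We reformulate the problem exactly as a family of convex programs with $N_r^2-1$ real parameters, regardless of the numbers of transmit antennas and eavesdroppers. For fixed $N_r$, this gives a fully polynomial approximation scheme at all signal-to-noise ratios (SNRs). At bounded SNR it reaches accuracy $\epsilon$ with $O(\epsilon^{-(N_r^2-1)/2})$ programs, and under the strong exponential time hypothesis no algorithm has a smaller exponent. When $N_r$ grows, one program is within $N_r$ bits of the optimum, while an error of $N_r^{1-\delta}$ bits is NP-hard to achieve. Finally, we show that AN is the source of the tractability. Without it, even for $N_r=2$, it is NP-hard to distinguish a zero secrecy rate from an arbitrarily large one.

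*Index Terms*—MIMO, wiretap channel, artificial noise, multiple eavesdroppers, global optimization, computational complexity.

## I. Introduction

A wireless transmission reaches every receiver in range, including those for which it was not intended. Physical layer security protects a message by exploiting the differences between their channels. Its basic model is Wyner's wiretap channel (WTC) [1]. With multiple antennas, the protection obtained depends on the transmit covariance, so secure transmission becomes an optimization problem.

With one eavesdropper this problem is well understood. The secrecy capacity of the multiple-input multiple-output (MIMO) WTC was found in [2], [3], and it is achieved without AN. Mukherjee, Ottersten and Tran [4] gave a convex reformulation for degraded channels and fast methods for general channels, under sum power, per-antenna power and interference power constraints. The global optimality of stationary points under a sum power constraint was studied in [5]. The conclusion of [4] asks whether such methods extend to AN.

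AN, introduced in [6], is needed when there are several eavesdroppers. The secrecy capacity is then unknown in general [7], [8], and the usual design criterion is the best rate of Gaussian signaling with AN. For a single-antenna receiver, Li and Ma solved the problem without AN by one semidefinite program (SDP) [9], and the problem with AN by a line search over SDPs [10]. For a multi-antenna receiver, alternating optimization [11] and other iterative methods [12], [13] provide local guarantees. To our knowledge, neither a global method of polynomial complexity nor a matching hardness result has been given for that case.

In this paper we supply both. Our contributions are as follows.

- We reformulate the AN-aided problem exactly as a search over one Hermitian $N_r\times N_r$ matrix, defined up to scale. Each value of the matrix gives a convex program.
- For fixed $N_r$ we obtain a global method that is polynomial in the input length and in $1/\epsilon$. At bounded SNR its exponent in $1/\epsilon$ is $(N_r^2-1)/2$.
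- We prove that this exponent is optimal for every $N_r\ge2$ under the strong exponential time hypothesis (SETH). Unless P = NP, no method is polynomial in $\ln(1/\epsilon)$. Both statements hold under a sum power constraint alone.
- For growing $N_r$, we prove that the smallest additive error attainable in polynomial time is $N_r^{1-o(1)}$, unless P = NP.
- Without AN, we prove that the problem cannot be approximated even for $N_r=2$, unless P = NP. Thus the problem with more design variables is the easier one.

*Notation:* $A^\dagger$, $|A|$, $\|A\|$ and $\|A\|_F$ denote the conjugate transpose, determinant, spectral norm and Frobenius norm. The $k$th unit vector is $e_k$, and $\mathrm i=\sqrt{-1}$. Gaussian vectors are zero-mean and circularly symmetric. Rates are in nats unless stated otherwise. We write $d=N_r$ and $m=d^2-1$.

## II. System Model

Alice has $N_t$ antennas and Bob has $d$ antennas. There are $J$ non-colluding eavesdroppers (Eves) with any numbers of antennas. Bob and Eve $j$ receive
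$$y=Hx+n_0,\qquad y_j=G_jx+n_j,$$
where the channels are known and the noises are independent $\mathcal{CN}(0,I)$ vectors. Alice sends a Gaussian signal of covariance $W\succeq0$ plus independent AN of covariance $\Sigma\succeq0$. With $S=W+\Sigma$, the following secrecy rate is achievable [7]:
$$R(W,\Sigma)=\ln\frac{|I+HSH^\dagger|}{|I+H\Sigma H^\dagger|}-\max_j\ln\frac{|I+G_jSG_j^\dagger|}{|I+G_j\Sigma G_j^\dagger|}.$$
The problem of interest is
$$\boxed{R_{\rm AN}=\max\{R(W,\Sigma):W\succeq0,\ \Sigma\succeq0,\ W+\Sigma\in\mathcal X\}.}\tag{1}$$
As in [4], the set $\mathcal X$ of positive semidefinite matrices is defined by the following constraints, all with positive budgets.

- The sum power constraint (SPC) $\operatorname{tr}S\le P_0$, which is always present.
- Any per-antenna power constraints $S_{ii}\le P_i$.
- Any interference power constraints $\operatorname{tr}(\Phi_lS)\le P_l'$ with $\Phi_l\succeq0$.

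Let $R_{\rm no}$ be the value of (1) with $\Sigma=0$. Bob's SNR is $\rho=P_0\|H\|^2$.

For complexity statements, the data have rational real and imaginary parts, and $L$ is their total bit length. The input may also specify a rational noise variance for each Eve. We absorb these variances into the $G_j$ in the notation. To solve (1) *to accuracy $\epsilon$* means to output a feasible pair with rate at least $R_{\rm AN}-\epsilon$. Our lower bounds apply even to estimating the optimal value.

## III. Convex Reformulation of the AN-Aided Problem

### A. The General Case

We optimize the joint covariance of the input and an auxiliary vector, instead of $(W,\Sigma)$. Fix a nonzero $F\in\mathbb C^{d\times d}$. Introduce a scalar $t$ and a Hermitian matrix $\Gamma$ of order $N_t+d$, and put
$$\Gamma=\begin{bmatrix}\hat S&C\\C^\dagger&E\end{bmatrix},\qquad U=[FH,\ I]\,\Gamma\,[FH,\ I]^\dagger,\qquad V=\hat SH^\dagger F^\dagger+C.$$
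Both $U$ and $V$ are linear in $\Gamma$. Let $\Psi(F)$ be the value of the convex program
$$\begin{aligned}\underset{r,\,t\ge0,\ \Gamma\succeq0,\ Y_j\succ0}{\text{maximize}}\quad&r\\ \text{subject to}\quad&r\le\ln|Y_j|,\quad\begin{bmatrix}U-Y_j&V^\dagger G_j^\dagger\\G_jV&tI+G_j\hat SG_j^\dagger\end{bmatrix}\succeq0\quad\text{for all }j,\\&\hat S\in t\mathcal X,\qquad\operatorname{tr}E+t\|F\|_F^2\le d,\end{aligned}\tag{2}$$
where $r$ is a real variable of either sign. Since $|Y_j|^{1/d}$ is semidefinite representable [14], (2) can be written as an SDP.

**Theorem 1.** *Every feasible point of (2) with $t>0$ gives a feasible pair*
$$W=t^{-1}VU^{-1}V^\dagger,\qquad\Sigma=t^{-1}\hat S-W\tag{3}$$
*with $R(W,\Sigma)\ge r$. If $t=0$, the pair $W=\Sigma=0$ has this property. Moreover,*
$$\boxed{R_{\rm AN}=\max\{\Psi(F):F\succeq0,\ \|F\|_F=1\}.}$$

*Proof:* See Appendix A. ∎

The matrix $F$ is Bob's linear receiver in suitably chosen coordinates. All $J$ leakage terms are handled exactly by the convex constraints. AN is essential here, because forbidding it would impose the nonconvex equation $\hat S=VU^{-1}V^\dagger$.

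The Schur complement in (2) follows [4, Lemma 1]. Our proof also uses the mean-square-error bound on mutual information familiar from [11], [12], and $t$ is a Charnes–Cooper variable as in [9], [10]. For $d=1$ no search remains. Our concern is $d\ge2$.

### B. A Suboptimal Method

One can omit the search and take $F=I$. Let $C_s$ be the secrecy capacity, over all codes whose average input covariance lies in $\mathcal X$.

**Corollary 2.** $C_s-d\ln2\le\Psi(I)\le R_{\rm AN}\le C_s$.

*Proof:* See Appendix A. ∎

## IV. Grid Method for Solving (1)

### A. Algorithm Description

Let $\mathcal G_q$ be the set of Hermitian $d\times d$ matrices that have a diagonal entry equal to one, and whose entries have real and imaginary parts in $\{0,\pm1/q,\dots,\pm1\}$. Then $\#\mathcal G_q\le d(2q+1)^m$. Gridding the few nonconvex directions of a problem is a classical device [15].

> **Algorithm 1** (input $0<\epsilon\le1$)
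>
> 1. Set $q=\max\{6d,\ \min(\lceil d\sqrt{(1+\rho)/\epsilon}\,\rceil,\ \lceil12d^2/\epsilon\rceil)\}$.
> 2. For each $F\in\mathcal G_q$, solve (2) to accuracy $\epsilon/2$.
> 3. Output the pair given by Theorem 1 for the best solution.

### B. Convergence Analysis

**Theorem 3.** *For $q\ge6d$,*
$$0\le R_{\rm AN}-\max_{F\in\mathcal G_q}\Psi(F)\le d^2\min\Bigl\{\frac{1+\rho}{2q^2},\ \frac6q\Bigr\}.\tag{4}$$
*Hence, for fixed $d$, Algorithm 1 solves (1) to accuracy $\epsilon$ in time*
$$\min\Bigl\{\Bigl(\frac{1+\rho}{\epsilon}\Bigr)^{m/2},\ \epsilon^{-m}\Bigr\}\cdot\operatorname{poly}\bigl(L,\ln(1/\epsilon)\bigr).$$

*Proof:* See Appendix B. ∎

For a two-antenna receiver at bounded SNR, the method solves $O(\epsilon^{-3/2})$ convex programs. This count is independent of $N_t$, of $J$ and of the Eves' channels. The method is practical only for small $d$, and the next section shows that this limitation cannot be avoided.

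## V. Limits on Methods for Solving (1)

### A. Fixed Number of Receive Antennas

SETH [16] states that there is no $\delta>0$ such that, for every $k$, $k$-SAT on $N$ variables can be decided in time $O(2^{(1-\delta)N})$.

**Theorem 4.** *Fix $d\ge2$. Consider instances with the SPC only, at most two antennas per Eve, and $\rho\le2(d+1)$.*

*(a) Unless P = NP, (1) cannot be solved to accuracy $\epsilon$ in time $\operatorname{poly}(L,\ln(1/\epsilon))$.*

*(b) Under SETH, it cannot be solved in time $O(\epsilon^{-(m/2-\delta)}L^a)$ for any constants $\delta>0$ and $a$.*

*Proof:* See Appendices C and D. ∎

By Theorems 3 and 4, the optimal exponent at bounded SNR is exactly $(N_r^2-1)/2$ under SETH. Part (a) also rules out a single convex reformulation that can be constructed and solved in time $\operatorname{poly}(L,\ln(1/\epsilon))$.

### B. Growing Number of Receive Antennas

**Theorem 5.** *For every $\delta>0$, it is NP-hard to approximate $R_{\rm AN}$ within an additive error $N_r^{1-\delta}$, even with the SPC only.*

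*Proof:* See Appendix E. ∎

Thus no polynomial-time method improves the error of the single program in Corollary 2 by a power of $N_r$, unless P = NP.

### C. Impact of Artificial Noise

**Theorem 6.** *Let Bob and all Eves have two antennas, let the channel entries lie in $\{0,1,\pm10\}$, and impose the SPC only. It is NP-hard to distinguish the following cases:*

- *$R_{\rm no}=0$ for every $P_0$;*
- *$R_{\rm no}\ge\ln(1+P_0/N_t)-\ln400$ for every $P_0$.*

*Proof:* See Appendix F. ∎

So $R_{\rm no}$ cannot be approximated in polynomial time within any factor or any additive constant, unless P = NP. On the same channels, Algorithm 1 approximates $R_{\rm AN}$ to any inverse-polynomial accuracy in polynomial time.

## VI. Conclusion

We have shown that AN confines the nonconvexity of secure MIMO transmit design to $N_r^2-1$ parameters. This leads to a global algorithm with an optimal accuracy exponent at bounded SNR, and to a single convex program with a nearly optimal error for large $N_r$. Without AN, the problem is inapproximable already for two receive antennas.

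Three questions remain. Our lower bounds use many Eves, so the case of a fixed $J\ge2$ is open. The best exponent that holds uniformly in the SNR is only located between $m/2$ and $m$. Finally, the secrecy capacity itself is determined here only to within $N_r$ bits.

## Appendix

### A. Proofs of Theorem 1 and Corollary 2

Call $(x,u)$ *admissible* if it is jointly Gaussian and independent of the noises, with $u\in\mathbb C^d$, $\operatorname{Cov}(u)\succ0$ and $\operatorname{Cov}(x)\in\mathcal X$. Put $\Sigma=\operatorname{Cov}(x|u)$ and $W=\operatorname{Cov}(x)-\Sigma$. Then
$$R(W,\Sigma)=\min_j\{I(u;y)-I(u;y_j)\}=\min_j\ln|\operatorname{Cov}(u|y_j)|-\ln|\operatorname{Cov}(u|y)|.\tag{5}$$
For $A\in\mathbb C^{d\times d}$, define
$$\psi(A)=\sup_{(x,u)\text{ admissible}}\Bigl\{\min_j\ln|\operatorname{Cov}(u|y_j)|-\mathbb E\|u-Ay\|^2+d\Bigr\}.$$

*Step 1: recovery.* Take a feasible point of (2) with $t>0$. Let $(\sqrt t\,x,v)$ be Gaussian with covariance $\Gamma$, and set $u=\sqrt t\,FHx+v$. Then $\operatorname{Cov}(u)=U$ and $\operatorname{Cov}(\sqrt t\,x,u)=V$, so the associated pair is (3).

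The block inequality in (2) says that $Y_j\preceq\operatorname{Cov}(u|y_j)$. Also,
$$\mathbb E\|u-\sqrt t\,Fy\|^2=\operatorname{tr}E+t\|F\|_F^2\le d,$$
so $\ln|\operatorname{Cov}(u|y)|\le0$ by the arithmetic–geometric mean inequality. Now (5) gives $R(W,\Sigma)\ge r$.

If $t=0$, then $\hat S=0$ and $C=0$, so $r\le\ln|E|\le0$. Equality is attained with $E=Y_j=I$. Hence $0\le\Psi(F)\le R_{\rm AN}$.

*Step 2: scaling.* We claim that
$$\Psi(F)\ge\psi(\theta F)\qquad\text{for all }\theta>0.\tag{6}$$
Given an admissible pair, put $M=\mathbb E\|u-\theta Fy\|^2$. Multiply $u$ by $\sqrt{d/M}$ and take $t=\theta^2d/M$. Reversing Step 1 gives a feasible point of (2). Its value is the original $\min_j\ln|\operatorname{Cov}(u|y_j)|$ plus $d\ln(d/M)$, and $d\ln(d/M)\ge d-M$.

*Step 3: $d$ streams suffice.* Let $(W,\Sigma)$ be optimal. Write $W=B_0B_0^\dagger$, where $B_0$ has at least $d$ columns. Choose $\Pi$ with $d$ orthonormal columns whose span contains the range of $(HB_0)^\dagger$, and put $B=B_0\Pi$. Then
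$$BB^\dagger\preceq W,\qquad HBB^\dagger H^\dagger=HWH^\dagger.\tag{7}$$
Moving $W-BB^\dagger$ into $\Sigma$ preserves $S$ and Bob's rate, and it increases no leakage. We may therefore take $x=Bs+a$, with $s\sim\mathcal{CN}(0,I_d)$ and independent AN $a$.

*Step 4: the optimal receiver.* Set $u=O\operatorname{Cov}(s|y)^{-1/2}s$ with $O$ unitary, and write $\mathbb E[u|y]=A_*y$. By the polar decomposition, we can choose $O$ so that $A_*\succeq0$. We have
$$I=\operatorname{Cov}(u-A_*y)=\operatorname{Cov}(u-A_*Hx)+A_*^2,$$
so $A_*\preceq I$. Orthogonality of the estimation error gives $\mathbb E\|u-Ay\|^2=d+\mathbb E\|(A-A_*)y\|^2$. With (5), this yields
$$\psi(A)\ge R_{\rm AN}-(1+\rho)\|A-A_*\|_F^2.\tag{8}$$
If $A_*=0$, then $R_{\rm AN}=0$ and $\Psi$ vanishes identically. Otherwise, (6) and (8) show that $F=A_*/\|A_*\|_F$ attains $R_{\rm AN}$. This proves Theorem 1.

*Proof of Corollary 2.* Put $f_j(S)=\ln|\operatorname{Cov}(y|y_j)|$ for $x\sim\mathcal{CN}(0,S)$. Take $u=(Hx+w)/\sqrt2$ with independent $w\sim\mathcal{CN}(0,I)$. Such a virtual copy of the output is familiar from constant-gap results for relay networks [17]. With $A=I/\sqrt2$ we have $\mathbb E\|u-Ay\|^2=d$, so (6) gives
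$$\Psi(I)\ge\max_{S\in\mathcal X}\min_jf_j(S)-d\ln2.$$

The converse is the standard one [2], [3]. For codes of length $N$, rate $R$ and average input covariance $\bar S$, Fano's inequality and secrecy give, for every $j$,
$$NR\le I(x^N;y^N|y_j^N)+o(N)\le Nf_j(\bar S)+o(N).$$
The last step uses Gaussian maximization of conditional entropy and the concavity of $f_j$. Hence $C_s\le\max_S\min_jf_j(S)$. ∎

### B. Proof of Theorem 3

We first prove a monotonicity property:
$$A^\dagger A\succeq A_0^\dagger A_0\quad\Longrightarrow\quad\psi(A)+\|A\|_F^2\ge\psi(A_0)+\|A_0\|_F^2.\tag{9}$$
Write $A^\dagger A=A_0^\dagger A_0+K^\dagger K$ with $K$ square. There is a unitary $O$ of order $2d$ such that
$$O\begin{bmatrix}A_0\\K\end{bmatrix}=\begin{bmatrix}A\\0\end{bmatrix}.$$
Let $(x,u_0)$ be admissible, and write $u_0=A_0Hx+v_0$. With independent $w\sim\mathcal{CN}(0,I)$, define
$$\tilde u=\begin{bmatrix}u_0\\KHx+w\end{bmatrix},\qquad\begin{bmatrix}v\\v'\end{bmatrix}=O\begin{bmatrix}v_0\\w\end{bmatrix},\qquad u=AHx+v.$$
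Then $O\tilde u$ has blocks $u$ and $v'$, and $(x,u)$ is admissible. For every $j$,
$$\ln|\operatorname{Cov}(u_0|y_j)|\le\ln|\operatorname{Cov}(\tilde u|y_j)|\le\ln|\operatorname{Cov}(u|y_j)|+\mathbb E\|v'\|^2-d.$$
The first inequality holds because $w$ is independent of $(x,u_0,y_j)$. The second follows from Fischer's inequality and $\ln|X|\le\operatorname{tr}X-d$. Finally,
$$\mathbb E\|v'\|^2-d=\mathbb E\|v_0\|^2-\mathbb E\|v\|^2,\qquad\mathbb E\|u-Ay\|^2=\mathbb E\|v\|^2+\|A\|_F^2,$$
and (9) follows.

*Grid error.* We may assume $A_*\ne0$. For a nonzero $A\succeq0$, let $\theta\le\|A\|$ be its largest diagonal entry. Rounding $A/\theta$ gives $F\in\mathcal G_q$ with
$$\|\theta F-A\|_F\le\frac{\|A\|\,d}{\sqrt2\,q}.$$
For $A=A_*$, (6) and (8) give the first bound in (4).

Next put $\delta=d/q\le1/6$ and $A=(A_*^2+3\delta I)^{1/2}$. Then $\|A\|\le\sqrt2$ and $\|\theta F-A\|\le\delta$, so
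$$\|(\theta F)^2-A^2\|\le2\sqrt2\,\delta+\delta^2\le3\delta.$$
Thus $A_*^2\preceq(\theta F)^2\preceq A_*^2+6\delta I$. By (6), (8) and (9), $\Psi(F)\ge R_{\rm AN}-6d\delta$. This is the second bound.

*Running time.* After eliminating $r$ and the $Y_j$, program (2) maximizes the nonnegative concave function $\min_j|\operatorname{Cov}(u|y_j)|^{1/d}$ of $(t,\Gamma)$. The feasible set is convex, has diameter at most $2^p$, and contains an explicit ball of radius $2^{-p}$, where $p=\operatorname{poly}(L,\ln q)$.

Shrink this set toward the center of the ball by a factor $1-\epsilon/(8d)$. By concavity, this costs at most $\epsilon/4$ in rate. On the smaller set, $t$ and $\Gamma$ are bounded away from singularity, and the determinants and their gradients are rational functions. The ellipsoid method [18] therefore returns a rational feasible $\epsilon/2$-optimal point in time $\operatorname{poly}(L,\ln(1/\epsilon))$. Formula (3) is rational as well. ∎

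### C. Embedding a Polytope in a Wiretap Channel

Define $\beta(E)=\ln|2I+E|-\ln|I+E|$. Let $(b_t,b_t')$, $1\le t\le d^2$, run through the following pairs of vectors in $\mathbb C^d$: the pairs $(e_k,e_k)$, and the pairs $(e_k,e_l)$ and $(e_k,\mathrm ie_l)$ for $k<l$. The matrices $T_t=b_tb_t'^\dagger+b_t'b_t^\dagger$ form a real basis of the Hermitian matrices, and $\sum_t(b_tb_t^\dagger+b_t'b_t'^\dagger)=2dI$.

**Lemma 7.** *There are an absolute integer $c_0$ and a number $\kappa_0(d)>0$ with the following property. Let $n\ge d^2$, and let*
$$\mathcal Z=\{z\in[-1,1]^n:a_j^Tz\le h_j\text{ for all }j\}$$
*be nonempty, with all data rational and in $[-1,1]$. Suppose that every point of the cube that violates these inequalities by at most $\nu$ is within $\ell_\infty$-distance $2\nu$ of $\mathcal Z$. Then, for rational $0<\kappa\le\kappa_0n^{-c_0}$, one can construct in polynomial time an instance as in Theorem 4 with*
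$$R_{\rm AN}=\max_{z\in\mathcal Z}\beta\Bigl(2d\kappa^2I+\kappa^2\sum_{t\le d^2}z_tT_t\Bigr)-\ln\tfrac32.\tag{10}$$

*Proof.* **Construction.** Use $d$ data antennas, indexed by $k,l$. Use also $2n$ jamming antennas, indexed by $i,i'$ and arranged in pairs $(t,1),(t,2)$. Subscripts $00$ and $11$ denote the data and jamming blocks of a matrix. With $\theta=(5n)^{-2}$, impose
$$\operatorname{tr}S_{00}+\theta\operatorname{tr}S_{11}\le d+2n\theta.$$
Let $H=[I,\ \kappa B]$. The columns $(t,1),(t,2)$ of $B$ are $b_t,b_t'$ for $t\le d^2$, and the other columns are zero. Rescaling the jamming antennas by $5n$ turns the constraint into an SPC. For $\kappa$ as in the lemma, the rescaled instance has $\rho\le2(d+1)$.

An antenna described by a vector $g$ observes $g^\dagger x$ plus noise. For all $k\ne l$, all $i$ and all $\omega\in\{\pm1,\pm\mathrm i\}$, include these Eves:

1. One antenna $e_k$, with noise variance $2$.
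2. One antenna $e_k+\omega e_l$, with variance $4$.
3. One antenna $e_k+\omega e_i$, with variance $1$.
4. Two antennas $e_k+\omega e_i$ and $e_l$, each with variance $4$.
5. One antenna $ne_1+c$, with variance $2n^2-\varsigma$, for each $(c,\varsigma)$ in the following lists:
   - (a) $c=e_i+\omega e_{i'}$ and $\varsigma=2$, for $i\ne i'$. If $i$ and $i'$ are paired, only $\omega=\pm\mathrm i$ is used.
   - (b) $c=\sum_t(e_{t,1}-a_{jt}e_{t,2})$ and $\varsigma=n+\|a_j\|^2-2h_j$, for each $j$.

For $z\in\mathcal Z$, define the *target pair*
$$W^\circ=\operatorname{diag}(I,0),\qquad\Sigma(z)=\operatorname{diag}\Bigl(0,\ \bigoplus_t\begin{bmatrix}1&z_t\\z_t&1\end{bmatrix}\Bigr).$$
It is feasible. Types 1–4 have leakage exactly $\ln\frac32$. Type 5 has leakage at most $\ln\frac32$, because $c^\dagger\Sigma(z)c\ge\varsigma$. The rate of the target pair is therefore the objective in (10).

Let $R^0$ be the rate function for $\kappa=0$. For a feasible $(W,\Sigma)$, put
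$$D=d\ln2-\ln\tfrac32-R^0(W,\Sigma).$$
We show that $D\ge0$ and that $(W,\Sigma)$ is within distance $Cn^cD$ of a target pair. In this proof, $C$ denotes constants that depend only on $d$, and exponents of $n$ are absolute.

**Averages.** Let $p$ and $s$ be the average diagonal entries of $S_{00}$ and $\Sigma_{00}$. Let $q$ and $w$ be those of $\Sigma_{11}$ and $W_{11}$. With $\vartheta=2n\theta/d\le1/(50d)$, the power constraint reads
$$p+\vartheta(q+w)\le1+\vartheta.\tag{11}$$
Let $\Lambda$ be the largest leakage. For $\kappa=0$, Bob's rate is at most $d\ln(1+p)-\ln(1+s)$. Averaging the leakage inequalities over type 1 and over type 3, we get
$$D\ge d\ln\frac2{1+p}+\ln(1+s)+\Lambda-\ln\tfrac32,\qquad e^\Lambda\ge\max\Bigl\{\frac{2+p}{2+s},\ \frac{1+p+q+w}{1+s+q}\Bigr\}.\tag{12}$$
The function $\chi(x)=\ln\frac{1+x}{2+x}$ has derivative at least $1/12$ on $[0,2]$.

If $p\le1$, the first bound on $e^\Lambda$ gives
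$$D\ge\chi(1)-\chi(p)+\chi(s)-\chi(0)\ge(1-p+s)/12.$$
If $p>1$, then (11) gives $q<1$ and $d\ln\frac{1+p}2\le(1-q)/100$. The second bound on $e^\Lambda$ and the inequality $(1+s)(1+q)\ge1+s+q$ then give
$$D\ge\chi(1)-\chi(q)-(1-q)/100\ge(1-q)/14.$$
In this case the first bound also gives $D\ge s/12-(1-q)/100$.

In both cases $D\ge0$ and $|p-1|+s\le CD$. By (12), $\Lambda\le\ln\frac32+CD$.

The feasible set has diameter $O(n^2)$, so we may assume $D\le1$. Write $X\lesssim Y$ if $X\le Y+Cn^cD$, and $X\approx Y$ if $|X-Y|\lesssim0$. From (11) we get $q+w\lesssim1$, and from (12) we get $q\gtrsim1+2w$. Hence $q\approx1$ and $w\approx0$. Positive semidefiniteness now gives
$$\Sigma_{00}\approx0,\qquad W_{11}\approx0,\qquad|W_{ki}|^2\approx0,\qquad|\Sigma_{ki}|^2\approx0.\tag{13}$$

**Individual entries.** For a single-antenna Eve with vector $g$ and noise variance $\sigma^2$, the bound on $\Lambda$ implies
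$$2g^\dagger Wg-g^\dagger\Sigma g\lesssim\sigma^2.$$
Type 1 gives $W_{kk}\lesssim1$. These entries average to $p-s\approx1$, so $W_{kk}\approx1$. Type 2 then gives $W_{kl}\approx0$. Type 3 gives
$$1-\Sigma_{ii}+2\operatorname{Re}[\omega(2W_{ki}-\Sigma_{ki})]\lesssim0.$$
Averaging over $\omega$ and using $q\approx1$, we obtain $\Sigma_{ii}\approx1$. Then $2W_{ki}\approx\Sigma_{ki}$.

For type 4, the squared off-diagonal entries of the two $2\times2$ covariance matrices are $\approx0$ by (13). Comparing their determinants gives
$$5\,(6+2\operatorname{Re}[\omega S_{ki}])\lesssim\tfrac32\cdot4\,(5+2\operatorname{Re}[\omega\Sigma_{ki}]).$$
Thus $5W_{ki}\approx\Sigma_{ki}$. Together with type 3, this gives $W_{ki}\approx\Sigma_{ki}\approx0$.

Type 5 now gives $c^\dagger\Sigma c\gtrsim\varsigma$. By list (a), $\Sigma\approx\Sigma(z)$, where $z_t$ is $\operatorname{Re}\Sigma_{(t,1),(t,2)}$ clipped to $[-1,1]$. By list (b), $a_j^Tz\lesssim h_j$. The hypothesis on $\mathcal Z$ completes the distance bound.

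**Restoring $\kappa$.** The gradient of $\ln|I+HXH^\dagger|$ is $H^\dagger(I+HXH^\dagger)^{-1}H$. It follows that $R-R^0$ is $Cn^c\kappa$-Lipschitz on the feasible set. Moving to the nearby target pair therefore increases $R$ by at least $D-C^2n^{2c}\kappa D$. This is nonnegative for suitable $\kappa_0$ and $c_0$, which proves (10). ∎

### D. Proof of Theorem 4

Encoding Boolean variables in the digits of a few real variables is a known method for proving hardness; see, for example, [19]. To get the exact exponent, we use very large digits together with local distributions in the style of Sherali and Adams [20].

Fix an integer $r\ge3$. Constants in this appendix depend only on $d$ and $r$, unless stated otherwise.

*Step 1: a level surface.* For a traceless Hermitian $Y$, define $\lambda_\tau(Y)$ by
$$\beta(\tau I+Y+\lambda_\tau(Y)I)=\beta(\tau I).$$
Since $\beta(E)=d\ln2-\frac12\operatorname{tr}E+\frac38\|E\|_F^2+O(\|E\|^3)$, the implicit function theorem shows that $\lambda$ is analytic in $(\tau,Y)$ near zero. Moreover, $\lambda_\tau(0)=0$ and $\lambda_0(Y)=\frac3{4d}\|Y\|_F^2+O(\|Y\|^3)$.

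Let $p$ be the Taylor polynomial of $\lambda_\tau$ of degree $r$ at $Y=0$. For small $\tau$ and $Y$, all derivatives of $p$ are bounded by a constant $C$, and
$$|p(Y)-\lambda_\tau(Y)|\le C\|Y\|_F^{r+1},\qquad p''(Y)[\xi,\xi]\ge\|\xi\|_F^2/d.\tag{14}$$
For small $\ell$, the mean value theorem gives
$$\beta(\tau I+Y+\ell I)-\beta(\tau I)=-\theta'\,(\ell-\lambda_\tau(Y))\quad\text{for some }\theta'\in[d/4,d].\tag{15}$$
After exponentiation, the equation defining $\lambda_\tau$ is polynomial. So for rational $\tau$, the coefficients of $p$ are rational and can be computed in polynomial time.

*Step 2: the polytope.* Take a CNF formula with distinct clauses of at most $r$ literals. After padding, it has $N=Kmb$ variables with $K\ge r$. Divide them into $K$ blocks of $mb$ bits.

Read block $i$ of an assignment $\alpha$ as $m$ integers in $[0,2^b)$. These are the coordinates of a matrix $A_i(\alpha)$ in a fixed basis of traceless Hermitian matrices with Gaussian integer entries. Distinct values of $A_i$ are at Frobenius distance at least one. Let $\mu\le1/4$ be a small constant, fixed in Step 3. Choose an integer constant $C_1\ge2$ such that $Q=C_12^b$ satisfies $\|A_i\|_F\le\mu Q$.

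Let $\mathcal T$ consist of the nonempty sets of variables that meet at most $r$ blocks, and put $n=d^2+\#\mathcal T$. For small rational constants $\kappa_1,\eta_1$, set
$$\kappa=\kappa_1n^{-c_0},\qquad\tau=2d\kappa^2,\qquad\eta=\eta_1\kappa^2n^{-1}Q^{-\lceil2K/(r-1)\rceil}.$$
Let $v(\alpha)\le2^rn$ be the number of violated clauses, and define
$$Y(\alpha)=\eta\sum_{i=1}^KQ^{-i}A_i(\alpha),\qquad\ell(\alpha)=p(Y(\alpha))+\eta^2Q^{-2K}v(\alpha).$$
Write $Y+\ell I=\kappa^2\sum_tf_tT_t$. Each $f_t$ is a sum of functions of at most $r$ blocks. Also $|f_t|\le1/n$ if $\eta_1$ is small.

Any function $f$ of this kind has an expansion $f=\hat f_\emptyset+\sum_{T\in\mathcal T}\hat f_T\chi_T$ in the parity functions $\chi_T$. For $\zeta\in[-1,1]^{\mathcal T}$, define
$$\tilde{\mathbb E}f=\hat f_\emptyset+\sum_{T\in\mathcal T}\hat f_T\zeta_T.$$
Let $\mathcal Z$ consist of the points $(z_1,\dots,z_{d^2},\zeta)$ of the cube such that

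- $z_t=\tilde{\mathbb E}f_t$ for $t\le d^2$;
- $-\sum_{\emptyset\ne T\subseteq\mathcal B}\chi_T(\alpha)\zeta_T\le1$ for each union $\mathcal B$ of $r$ blocks and each assignment $\alpha$ to $\mathcal B$.

The second condition says that $\tilde{\mathbb E}$ is a true expectation on any $r$ blocks. Each full assignment gives a point of $\mathcal Z$.

Suppose a point of the cube violates these constraints by at most $\nu$. Divide $\zeta$ by $1+\nu$ and recompute the $z_t$. All Fourier coefficients of $f_t$ are at most $1/n$ in modulus, so the new point lies in $\mathcal Z$ and is within $2\nu$ of the old one. Lemma 7 therefore applies. With $\bar Y=\tilde{\mathbb E}Y$ and $\bar\ell=\tilde{\mathbb E}\ell$, it gives
$$R_{\rm AN}=\max_{\mathcal Z}\beta(\tau I+\bar Y+\bar\ell I)-\ln\tfrac32.$$
Here $\|\bar Y\|_F\le\eta$ and $|\bar\ell|=O(\kappa^2)$, so (14) and (15) apply.

*Step 3: a Jensen inequality for $\tilde{\mathbb E}$.* Put $\xi_i=A_i-\tilde{\mathbb E}A_i$ and $u_i=Q^{-2i}\,\tilde{\mathbb E}\|\xi_i\|_F^2$. Let $1-\pi_i$ be the largest probability of a value of block $i$. Compare $A_i$ with an independent copy $A_i'$. Since distinct values are at distance at least one,
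$$\max\{\pi_i,\ \tilde{\mathbb E}\|\xi_i\|_F\}\le\mathbb E\|A_i-A_i'\|_F^2=2\,\tilde{\mathbb E}\|\xi_i\|_F^2.$$
Since $\|\xi_{i'}\|_F\le2\mu Q$, it follows that
$$\sum_{i'>i}Q^{-i-i'}\,\tilde{\mathbb E}\bigl[\|\xi_i\|_F\|\xi_{i'}\|_F\bigr]\le8\mu u_i.\tag{16}$$
Expand $p(Y)$ about $\bar Y$ as a multilinear sum in the matrices $\eta Q^{-i}\xi_i$. Each term involves at most $r$ blocks, so ordinary expectation inequalities apply to it.

- The linear terms have mean zero.
- By (14), the diagonal quadratic terms contribute at least $\frac{\eta^2}{2d}\sum_iu_i$.
- By (16), the other quadratic terms total $O(\mu\eta^2\sum_iu_i)$ in modulus.
- The higher-order terms obey the same bound. Use (16) for the first two factors, and $\sum_iQ^{-i}\,2\mu Q\le4\mu$ for each remaining factor.

For a sufficiently small constant $\mu$, we conclude that
$$\tilde{\mathbb E}p(Y)-p(\bar Y)\ge\frac{\eta^2}{4d}\sum_iu_i\ge\gamma\sum_i\pi_i,\qquad\gamma:=\frac{\eta^2Q^{-2K}}{8d}.\tag{17}$$

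*Step 4: the gap.* If the formula is satisfiable, a satisfying assignment gives a point with $\bar\ell=p(\bar Y)$.

Suppose it is unsatisfiable, and take any point of $\mathcal Z$. The assignment formed from the most likely value of each block violates some clause. A union bound on the blocks of that clause gives $\tilde{\mathbb E}v\ge\max\{0,1-\sum_i\pi_i\}$. With (17), this shows that $\bar\ell\ge p(\bar Y)+\gamma$.

For small $\eta_1$, the Taylor error in (14) is at most $C\eta^{r+1}\le\gamma/20$. Put $\epsilon=d\gamma/20$ and $R^\circ=\beta(\tau I)-\ln\frac32$. By (15),
$$R_{\rm AN}\ge R^\circ-\epsilon\ \text{ if satisfiable},\qquad R_{\rm AN}\le R^\circ-4\epsilon\ \text{ otherwise}.$$
An estimate of accuracy $\epsilon$ therefore decides the formula.

*Step 5: parameters.* For (a), take $r=3$ and $b=1$. The instance has size polynomial in $N$, and $\ln(1/\epsilon)=O(N)$. This is a polynomial-time reduction from 3-SAT.

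For (b), we may assume $\delta<m/2$. Fix $r$, take $K=r(r-1)$, and let $b$ grow. Both $n$ and the number of constraints of $\mathcal Z$ are $O(2^{rmb})$. For large $b$, the instance length and the construction time are at most $2^{c_1rmb}$, and
$$\log_2(1/\epsilon)\le2Kb+c_1rmb.$$
The constant $c_1$ is absolute, because $c_0$ is. An algorithm as in (b) would then decide $r$-SAT in time $2^{\sigma N}$, where
$$\sigma=1-\frac{2\delta}m+O(1/r)$$
and the implied constant depends only on $a$ and $m$. Given $k$, choose $r\ge k$ so large that $\sigma\le1-\delta/m$. This contradicts SETH. ∎

### E. Proof of Theorem 5

We reduce from positive 1-in-3 SAT, which is NP-complete [21]. An instance is a set of triples of distinct variables, and exactly one variable of each triple must be true. Add two variables $0$ and $0'$, and let $n$ be the total number of variables.

Let $g_1,\dots,g_J$ list, with multiplicity, the vectors of these orthonormal bases of $\mathbb C^n$:

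- the standard basis;
- for each $a\ne b$, the standard basis with $e_a,e_b$ replaced by $(e_a\pm\mathrm ie_b)/(1+\mathrm i)$;
- for each triple $\{a,a',a''\}$, the columns of the reflection $I-cc^T/7$, where $c=2(e_a+e_{a'}+e_{a''})+e_0+e_{0'}$.

Call $\sigma\in\{\pm1\}^n$ *flat* if $|g_j^\dagger\sigma|=1$ for all $j$. The first two types of basis impose no condition. The third requires $c^T\sigma=0$, since otherwise $|c_i\,c^T\sigma|/7=2$ would have to hold both for $c_i=1$ and for $c_i=2$. In turn, $c^T\sigma=0$ means that $\sigma_0=\sigma_{0'}$ and that exactly one variable of the triple equals $\sigma_0$. So a flat vector exists if and only if the instance is satisfiable.

For an integer $k\ge1$, put $K_j=g_j^\dagger\otimes I_k$ and $\Pi_j=K_j^\dagger K_j$. For $E\succ0$ of order $nk$, define
$$\Theta(E)=\frac1J\sum_j\ln|nK_jEK_j^\dagger|-\ln|I+E|.$$

**Lemma 8.** *There is an absolute integer $c_2$ such that, with $\varepsilon=n^{-c_2}$, the following holds for every $k$. If $\Theta(E)\ge-\varepsilon k$ for some $E\succ0$, then a flat vector exists.*

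*Proof.* Put $Z=E^{1/2}(I+E)^{-1/2}$ and $X_j=I+Z(n\Pi_j-I)Z$. The $X_j$ average to $I$, have eigenvalues in $(0,n]$, and satisfy $|X_j|=|I+nK_jEK_j^\dagger|/|I+E|$. Therefore
$$-\Theta(E)=\frac1J\sum_j\Bigl[\operatorname{tr}(X_j-I)-\ln|X_j|+\ln\bigl|I+(nK_jEK_j^\dagger)^{-1}\bigr|\Bigr].$$
We have $x-1-\ln x\ge(x-1)^2/(2n)$ on $(0,n]$. Hence $\|Z(n\Pi_j-I)Z\|_F^2\le2nJ\varepsilon k$ for all $j$.

Let $\lambda_1,\dots,\lambda_k$ be the largest eigenvalues of $E$. Interlacing gives $\sum_i\ln(1+1/(n\lambda_i))\le\varepsilon k$, and so $\sum_i(1+\lambda_i)^{-1}\le n\varepsilon k$. If the columns of $U$ are the corresponding orthonormal eigenvectors, then $\|ZU-U\|_F^2\le n\varepsilon k$.

Put $\|A\|_2=\|A\|_F/\sqrt k$. Write $A\approx B$ if $\|A-B\|_2\le n^c\sqrt\varepsilon$ for an absolute $c$. The preceding bounds give $nU^\dagger\Pi_jU\approx I$. In terms of the $k\times k$ blocks $U_a=\sqrt n\,(e_a^\dagger\otimes I)U$, this says
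$$\Bigl(\sum_a\bar g_{ja}U_a\Bigr)^\dagger\Bigl(\sum_a\bar g_{ja}U_a\Bigr)\approx I\quad\text{for all }j.\tag{18}$$

By the standard basis, we may replace each $U_a$ with its unitary polar factor. Multiplying all blocks on the right by $U_0^\dagger$, we may assume $U_0=I$. The second type of basis gives $U_a^\dagger U_b\approx U_b^\dagger U_a$. In particular $U_a\approx U_a^\dagger$. Rounding eigenvalues to $\pm1$, we may assume that all $U_a$ are Hermitian unitaries satisfying (18) and $[U_a,U_b]\approx0$.

We round these matrices by sequential measurement, as in [22]. Number the variables $1,\dots,n$. For $\sigma\in\{\pm1\}^n$, put $P_a=(I+\sigma_aU_a)/2$ and $M_\sigma=P_n\cdots P_1$. Summing over one sign at a time gives
$$\sum_\sigma\|M_\sigma A\|_2^2=\|A\|_2^2\quad\text{for every }A.$$
In particular, $\|M_\sigma\|_2^2$ is a probability distribution on $\sigma$. Moreover,
$$M_\sigma U_a-\sigma_aM_\sigma=\sum_{b<a}P_n\cdots P_{b+1}\,[P_b,U_a]\,P_{b-1}\cdots P_1.$$
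In the norm $(\sum_\sigma\|\cdot\|_2^2)^{1/2}$, the $b$th term has size $\|[U_b,U_a]\|_2/\sqrt2$. Apply this estimate twice to each product in (18). For the real vectors $g_j$ of the third type, we obtain
$$\sum_\sigma\|M_\sigma\|_2^2\,\bigl((g_j^T\sigma)^2-1\bigr)^2\le n^{c}\varepsilon$$
with an absolute $c$. For these vectors $g_j^T\sigma\in\mathbb Z/7$, so a nonzero value of $|(g_j^T\sigma)^2-1|$ is at least $1/49$. Since $J$ is polynomial in $n$, a union bound gives a flat $\sigma$ when $c_2$ is large. ∎

Now put $\nu=\varepsilon^2/n^2\le\varepsilon/(8n)$ and $s=4\nu^{-4}$. Take $N_t=N_r=P_0=nk$, $H=\sqrt s\,I$ and $G_j=\sqrt{s/\nu}\,K_j$. These data are rational. With $E=s\Sigma$, the rate against Eve $j$ is
$$\ln|I+sS|-\ln|\nu I+sK_jSK_j^\dagger|+\ln|\nu I+K_jEK_j^\dagger|-\ln|I+E|.\tag{19}$$
Let $R^\circ=(n-1)k\ln s-k\ln n$.

If $\sigma$ is flat, take $S=I$ and $E=(\sigma\sigma^T\otimes I_k)/(n\nu)$. Then $\Sigma\preceq S$, and (19) is at least $R^\circ-\nu k$ for every $j$.

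If no flat vector exists, average (19) over $j$. Apply Fischer's inequality in each basis. The first two terms then average to at most $\sum_x\phi(x)$, where $x$ runs over the eigenvalues of $S$ and
$$\phi(x)=\ln(1+sx)-\tfrac1n\ln(\nu+sx)\le\bigl(1-\tfrac1n\bigr)\ln\bigl(s(x+\nu)\bigr)+\nu.$$
For $sx\ge1/\nu$, this bound follows from $\ln(1+sx)\le\ln(sx)+\nu$. For $sx\le1/\nu$, it follows from $\phi(x)\le\frac12\ln(s\nu)$. By Jensen's inequality and the SPC,
$$\sum_x\phi(x)\le(n-1)k\ln s+2\nu nk.$$
The last two terms of (19) average to at most $\Theta(E+\nu I)-k\ln n+\nu nk$. By Lemma 8, $R_{\rm AN}\le R^\circ-\varepsilon k+3\nu nk$.

The two cases differ by at least $\varepsilon k/2$. Take $k=n^a$, with $a$ a large constant depending on $\delta$. The gap then exceeds $2(nk)^{1-\delta}$, and the instance has polynomial size. ∎

### F. Proof of Theorem 6

We again reduce from positive 1-in-3 SAT. Use antennas $1$ and $2$, and two antennas $a_i,b_i$ for each variable $i$. Let $H=[e_1,e_2]^T$. Include an Eve $G=10[g,g']^T$ for each of the following pairs $(g,g')$. For each variable $i$, take
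$$(e_{a_i},e_1),\quad(e_{b_i},e_2),\quad(e_{a_i}+e_{b_i},\ e_1+e_2),\quad(e_{a_i},\ e_{b_i}-e_2).$$
For each triple $\{i,i',i''\}$, take $(e_{a_i}+e_{a_{i'}}+e_{a_{i''}}-e_1,\ e_2)$.

By (7), now discarding $W-BB^\dagger$, we may assume $W=BB^\dagger$ with $B\in\mathbb C^{N_t\times2}$. For a $2\times2$ matrix $A$,
$$|I+AA^\dagger|=1+\|A\|_F^2+|\det A|^2.\tag{20}$$

Suppose $\alpha\in\{0,1\}^n$ is a solution, and put $P=P_0/N_t$. Let rows $1,2,a_i,b_i$ of $B/\sqrt P$ be $(1,0)$, $(0,1)$, $(\alpha_i,0)$ and $(0,\alpha_i)$. The SPC holds. Every Eve has $\det(GB)=0$ and $\|GB\|_F^2\le400P$. The rate is therefore at least
$$2\ln(1+P)-\ln(1+400P)\ge\ln(1+P)-\ln400.$$

Suppose there is no solution. Take any $B$, and put $A=HB$. The first two types of Eve give $\max_G\|GB\|_F^2\ge2\|A\|_F^2$. We claim that also
$$\max_G|\det(GB)|^2\ge2|\det A|^2.$$
If not, $A$ is invertible and $|\det([g,g']^TBA^{-1})|<0.02$ for every pair $(g,g')$. Rows $1$ and $2$ of $BA^{-1}$ are $(1,0)$ and $(0,1)$. Write rows $a_i$ and $b_i$ as $(\alpha_i,\beta_i)$ and $(\alpha_i',\beta_i')$. The four Eves of variable $i$ give
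$$|\beta_i|,\quad|\alpha_i'|,\quad|\alpha_i+\alpha_i'-\beta_i-\beta_i'|,\quad|\alpha_i(\beta_i'-1)-\beta_i\alpha_i'|\ <\ 0.02.$$
Thus $|\alpha_i-\beta_i'|<0.06$ and $|\alpha_i||\beta_i'-1|<0.15^2$. So $\alpha_i$ is within $0.21$ of $0$ or $1$.

Each triple gives $|\alpha_i+\alpha_{i'}+\alpha_{i''}-1|<0.02$. After rounding, its sum is an integer within $0.65$ of one, and hence equals one. The rounded values form a solution. This contradiction proves the claim.

By (20), some Eve satisfies
$$|I+GWG^\dagger|\ge1+2\max\{\|A\|_F^2,\ |\det A|^2\}\ge|I+HWH^\dagger|.$$
Therefore $R_{\rm no}=0$. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[2] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas II: The MIMOME wiretap channel," *IEEE Trans. Inf. Theory*, 2010.

[3] F. Oggier and B. Hassibi, "The secrecy capacity of the MIMO wiretap channel," *IEEE Trans. Inf. Theory*, 2011.

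[4] A. Mukherjee, B. Ottersten, and L.-N. Tran, "On the secrecy capacity of MIMO wiretap channels: Convex reformulation and efficient numerical methods," arXiv:2012.05667.

[5] A. Mukherjee, V. Kumar, E. Jorswieck, B. Ottersten, and L.-N. Tran, "On the optimality of the stationary solution of secrecy rate maximization for MIMO wiretap channel," arXiv:2105.11415.

[6] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, 2008.

[7] Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.

[8] A. Khisti, "Interference alignment for the multi-antenna compound wiretap channel," arXiv:1002.4548.

[9] Q. Li and W.-K. Ma, "Optimal and robust transmit designs for MISO channel secrecy by semidefinite programming," arXiv:1012.3875.

[10] Q. Li and W.-K. Ma, "Spatially selective artificial-noise aided transmit optimization for MISO multi-Eves secrecy rate maximization," arXiv:1303.1915.

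[11] Q. Li, M. Hong, H.-T. Wai, Y.-F. Liu, W.-K. Ma, and Z.-Q. Luo, "Transmit solutions for MIMO wiretap channels using alternating optimization," *IEEE J. Sel. Areas Commun.*, 2013.

[12] Q. Shi, W. Xu, J. Wu, E. Song, and Y. Wang, "Secure beamforming for MIMO broadcasting with wireless information and power transfer," arXiv:1403.3196.

[13] E. Choi, M. Oh, J. Choi, J. Park, N. Lee, and N. Al-Dhahir, "Joint precoding and artificial noise design for MU-MIMO wiretap channels," arXiv:2207.09823.

[14] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.

[15] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, 1992.

[16] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, 2001.

[17] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode–forward for relay networks," *IEEE Trans. Inf. Theory*, 2017.

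[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *J. Global Optim.*, 1996.

[20] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, 1990.

[21] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. ACM STOC*, 1978.

[22] J. Kempe, H. Kobayashi, K. Matsumoto, B. Toner, and T. Vidick, "Entangled games are hard to approximate," *SIAM J. Comput.*, 2011.
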